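# Finite-Time Global Convergence of Linear LMSER Learning for Nonsingular Covariance, Small Steps and Gaussian Initial Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**—*Xu (1993) showed that the reconstruction error of one layer of linear LMSER units has no spurious local minimum, and argued heuristically that sampling noise carries the weights past its saddles. We prove global convergence with a time bound and without any assumption that the noise excites the weights. Suppose that the input covariance is nonsingular with condition number κ, the initial weights are Gaussian of any scale, and the learning rate is inverse-polynomially small. With high probability, after learning time κ/γ times a logarithm, each eigenvalue of the output covariance is at most 4γ below the corresponding principal eigenvalue. No eigengap is required. Given a gap Γ at the number of units, the distance to the principal projector then decays at rate Γ, down to a floor that vanishes in continuous time. The results cover the averaged equation and batch learning. They also cover the on-line rule for bounded inputs that are independent and identically distributed, or presented in epochs in any order independent of the initial weights. Polynomially many presentations suffice.*

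**Keywords**—LMSER, Principal subspace, Tied linear autoencoder, Random initialization, Convergence time.

## 1. INTRODUCTION

A layer of $k$ linear units with weight matrix $W$ reconstructs an input $x\in\mathbb R^d$ as $W^TWx$. The Least Mean Square Error Reconstruction (LMSER) rule of Xu (1993) descends the resulting error by local computations, without orthonormalizing the weights. Xu's Theorems 2 and 3 describe this error for a nonsingular covariance whose $k$-th and $(k+1)$-th eigenvalues differ. Its only local minima are the orthonormal bases of the principal subspace. Related landscape theorems are due to Baldi and Hornik (1989), Yang (1995), and Lu and Thicke (2017).

A landscape theorem leaves three questions open. First, how long does learning take? Gradient descent avoids strict saddles from almost every start (Lee et al., 2017), but it can need exponential time to pass them (Du et al., 2017). Injected noise removes the delay (Jin et al., 2017), at the price of changing the rule. Second, does the on-line rule succeed when its own fluctuations are degenerate, or when the patterns arrive in a fixed order? Xu's explanation depends on a random walk along each plateau, and he noted that it was not rigorous. Third, what is learned in finite time when the eigengap is small or zero?

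Earlier work answers such questions in neighboring settings. Oja's (1989) averaged subspace rule has a global theory (Yan, Helmke, & Moore, 1994; Chen, Hua, & Yan, 1998), helped by the fact that its row space follows the power method exactly. Finite-sample bounds are known for the orthonormalized Oja algorithm (Allen-Zhu & Li, 2017) and for a single Oja unit (Chou & Wang, 2020). Lv, Yi, and Tan (2006) treated one LMSER unit. Gao, Li, and Lu (2021) proved almost sure convergence of a triangularized eigensolver. For symmetric matrix factorization from a large start, Chen et al. (2023) obtained a time bound under an assumption on the passage of saddles. Closest to our subject, Golikov, Gusev, and Yarotsky (2026) derived high-dimensional limits of the averaged LMSER equation on compact time intervals. They also found that large initial weights can be trapped when the covariance is singular. We know of no published bound on the global convergence time of the unmodified multi-unit rule from a Gaussian start.

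This paper gives such a bound. Normalize the largest eigenvalue to one and let the smallest be $1/\kappa>0$. Let the initial weights be independent $N(0,\alpha^2/d)$ variables, with $\alpha>0$ arbitrary. For a resolution $\gamma\in(0,1]$ and a failure probability $\delta$, the learning time (number of steps times learning rate) is

$$T=O\left(\frac{\kappa}{\gamma}\log\frac{d\kappa(\alpha+\alpha^{-1})}{\gamma\delta}\right).$$

The discrete rules need inverse-polynomial learning rates, and the on-line rule needs bounded inputs whose block averages approximate the covariance.

In Section 2, we show that the randomness of the initial weights can substitute for a random kick applied much later. The cone and Jacobian estimates used there follow classical patterns from asymptotic integration and hyperbolic dynamics (Levinson, 1948; Bowen & Ruelle, 1975). Comparing nearby trajectories to show that a trapping set is thin is also the idea of Jin et al. (2017). Bounding a least singular value by distances between rows is standard (e.g., Rudelson & Vershynin, 2008). What we add is a comparison that remains valid along a whole LMSER trajectory, however many saddles it meets.

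In Section 3.1, we prove the gap-free convergence theorem and the exponential rate under a gap. In Section 3.2, we apply them to the averaged, batch and on-line rules. In Section 3.3, we give lower bounds on the learning time.

## 2. THE LMSER RULE AS A PERTURBED POWER ITERATION

### 2.1. The Net and Three Forms of Its Learning Rule

Let $1\le k<d$, and let $\Sigma=\mathbb E(xx^T)$ have eigenvalues

$$1=\lambda_1\ge\dots\ge\lambda_d=1/\kappa>0.$$

The normalization $\lambda_1=1$ only rescales time. Write $U=W^T$ and

$$J(U)=\tfrac12\mathbb E|x-UU^Tx|^2,\qquad J_{\min}=\tfrac12\sum_{i>k}\lambda_i,$$

$$f(U;S)=2SU-SUU^TU-UU^TSU,\qquad f(U)=f(U;\Sigma)=-\nabla J(U).$$

The averaged, batch and on-line rules are, respectively,

$$\dot U=f(U),\qquad U\leftarrow U+hf(U),\qquad U\leftarrow U+\eta f(U;x_jx_j^T).\tag{1}$$

The first is Xu's eqn (10b), and the last is the discrete form of his eqn (10a).

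We use $\|\cdot\|$ for the operator norm, $|\cdot|$ for the Euclidean or Frobenius norm, and $\sigma_i$ for the $i$-th largest singular value. Derivatives are measured as multilinear maps in the Frobenius norm. The letter $C$ and the constants in $O(\cdot)$ are absolute.

Fix $\gamma\in(0,1]$, $\delta\in(0,1)$ and $\alpha>0$. **Throughout, $U_0$ has independent $N(0,\alpha^2/d)$ entries.** Put

$$\Lambda=\frac{C_0\,d\kappa(\alpha+\alpha^{-1})}{\gamma\delta},\qquad L=\log\Lambda,\qquad \varepsilon=\Lambda^{-20},\quad\rho=\Lambda^{-3},\quad\theta=\Lambda^{-7}.\tag{2}$$

Here $C_0$ is a sufficiently large absolute constant, chosen last. Thus $\Lambda$ dominates every other absolute constant.

One definition will cover all three rules. For $0<\xi\le\Lambda^{-40}$, a **$\xi$-scheme** is a recursion

$$U_{n+1}=U_n+hf_n(U_n),\qquad 0<h\le\xi,\tag{3}$$

with deterministic $C^2$ maps $f_n$ such that $e_n=f_n-f$ and its first two derivatives are bounded by $\xi$ on $\{\|U\|\le2\Lambda\}$. The rest of Section 2 concerns a fixed $\xi$-scheme.

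All hypotheses are invariant under rotations of the input space, so we take $\Sigma$ diagonal. For $U$ of full rank, set

$$G=U^TU,\quad E=I-G,\quad H=U^T\Sigma U,\quad \Pi=UG^{-1}U^T,\quad F=\Pi-UU^T=UG^{-1}EU^T.$$

Then $\Pi$ projects onto the column space of $U$, and $\|F\|=\|E\|$. With $[\cdot,\cdot]$ denoting the commutator,

$$f(U)=\Sigma U-UH+\Sigma UE=[\Sigma,\Pi]U+2\Sigma UE-[\Sigma,F]U.\tag{4}$$

The term $\Sigma UE$ separates LMSER from Oja's rule. Because of it, the determinant of the top $k$ rows of $U$ can pass through zero during learning. An initial overlap with the principal subspace therefore cannot simply be carried forward.

### 2.2. The Normalizing Phase: The Weights Become Orthonormal and Their Density Stays Regular

Let $n_0=\lceil7\kappa L/h\rceil$, and define

$$\mathcal G=\{U:|U|\le\Lambda,\ \sigma_k(U)\ge\Lambda^{-2}\},\qquad \mathcal N=\{U:\|E\|\le\varepsilon/4\}.$$

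Markov's inequality gives $\mathbb P(|U_0|>\Lambda)\le\alpha^2k/\Lambda^2$. If $\sigma_k(U_0)\le s$, one of its first $k$ rows is within $\sqrt k\,s$ of the span of the other $k-1$. This has probability at most $d^2s/\alpha$. Hence

$$\mathbb P(U_0\notin\mathcal G)\le\delta/2.\tag{5}$$

LEMMA 1. *A trajectory that lies in $\mathcal N$ at some step satisfies $\|E_n\|\le\varepsilon$ at all later steps. If $U_0\in\mathcal G$, then $U_{n_0}\in\mathcal N$, $\|U_n\|^2\le2\Lambda^2$ for all $n$, and*

$$h\sum_{n<n_0}(1+\|U_n\|^2)=O(\kappa L).\tag{6}$$

*Proof.* Along the averaged equation, $\dot G=2(HE+EH)$. Since $G(t)$ is analytic and symmetric, its eigenvalues have analytic branches. A branch $p$ with unit eigenvector $v$ obeys

$$\dot p=4(1-p)\,v^THv,\qquad v^THv\ge p/\kappa.\tag{7}$$

Thus $1/p-1$ keeps its sign, and its absolute value decays at rate at least $4/\kappa$.

Now consider the scheme. Suppose that at some step the spectrum of $G^{-1}-I$ lies in $[-u,w]$, where $0\le u\le1-\Lambda^{-2}$ and $0\le w\le\Lambda^4$. We claim that after a further time $t$, a multiple of $h$, it lies in

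$$[-ue^{-4t/\kappa}-\varepsilon/16,\ \ we^{-4t/\kappa}+\varepsilon/16].\tag{8}$$

While (8) holds, $\|G\|\le2\Lambda^2$ and $\|G^{-1}\|\le2\Lambda^4$. In this region $|f|\le\Lambda^4$ and $\|Df\|=O(\Lambda^2)$. One step of (3) therefore differs from the exact solution over time $h$ by $O(h\xi\Lambda^6)$, which changes $G^{-1}$ by $O(h\xi\Lambda^{15})$. Summing these errors with the contraction factor $e^{-4h/\kappa}$ gives $O(\kappa\xi\Lambda^{15})<\varepsilon/16$. This proves (8) by induction.

For a start in $\mathcal N$, take $u=w=\varepsilon/3$. For a start in $\mathcal G$, take $u=1-\Lambda^{-2}$ and $w=\Lambda^4$. In the latter case (8) gives $U_{n_0}\in\mathcal N$ and $\|U_n\|^2\le2\min\{\Lambda^2,1+\kappa/(nh)\}$. Summing the last bound gives (6). Q.E.D.

Let $\mathcal D\supset\mathcal G$ be the open set of starts for which $\|U_n\|<2\Lambda$ for all $n\le n_0$. On that convex ball $h\|Df_n\|\le1/2$, so $\Psi:U_0\mapsto U_{n_0}$ is a diffeomorphism of $\mathcal D$ onto its image. Let $\mu$ be the density of the image under $\Psi$ of the Gaussian law restricted to $\mathcal D$. In particular, $\int\mu\le1$.

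LEMMA 2. *There is $r=e^{-C\kappa L}\le\Lambda^{-20}$ such that $\mu(V')\ge\mu(V)/2$ whenever $V\in\Psi(\mathcal G)$ and $|V'-V|\le r$.*

*Proof.* Let $U_0\in\mathcal G$ lead to $V$. On the unit Frobenius ball around $U_n$, the map $hf_n$ has Lipschitz constant $\ell_n=Ch(1+\|U_n\|^2)\le1/2$. By the contraction principle, a point within $s\le1/2$ of $U_{n+1}$ has a preimage within $se^{2\ell_n}$ of $U_n$. By (6), $V'$ therefore has a backward orbit that stays within $re^{C'\kappa L}$ of $(U_n)$, where $C'$ does not depend on the constant in $r$.

Along these orbits, the logarithm of the Gaussian density has Lipschitz constant $O(\Lambda^3)$, and each $\log\det(I+hDf_n)$ has Lipschitz constant $O(hdk\Lambda)=O(h\Lambda^3)$. The change of variables formula gives

$$|\log\mu(V')-\log\mu(V)|=O(\kappa L\Lambda^3re^{C'\kappa L}).$$

This is at most $\log2$ when the constant in $r$ is large enough. Q.E.D.

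### 2.3. The Spreading Phase: A Random Start Acts as a Random Kick

The scale $r$ can be far smaller than the remaining deviation from the power method. We now show that learning itself enlarges this scale to $\rho$ in the directions that matter.

When $\|E\|\le\varepsilon$, eqn (4) gives the exact factorization

$$U+hf_n(U)=g_n(U)\,U(I-hH),\qquad g_n(U)=I+h\Sigma+hB_n(U),\tag{9}$$

$$B_n(U)=\big(\Sigma UE+e_n(U)+h\Sigma UH\big)(I-hH)^{-1}G^{-1}U^T.$$

So the invertible matrix $g_n$ carries each column space onto the next, and

$$\|g_n-e^{h\Sigma}\|=O\big(h(\|E\|+\xi)\big).\tag{10}$$

In this subsection we count steps from $n_0$, shifting the indices of the $f_n$ accordingly. Let $N$ be the least integer with $e^{-\gamma Nh}\le r$, and put $T_1=Nh$. Then $T_1=O(\kappa L/\gamma)$ and $1\le T_1\le\Lambda^2$.

Let $\mathfrak n$ be the space of $d\times d$ matrices supported on the positions $(i,j)$ with $\lambda_i-\lambda_j\ge\gamma$. Its elements are strictly upper triangular. Let $m\le d^2$ be its dimension and $\pi$ the orthogonal projection onto it. The map $\mathsf D:K\mapsto e^{h\Sigma}Ke^{-h\Sigma}$ preserves $\mathfrak n$ and $\mathfrak n^\perp$. It multiplies norms by at least $e^{h\gamma}$ on $\mathfrak n$, and by at most $e^{h\gamma}$ on $\mathfrak n^\perp$.

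For $a\in\mathfrak n$, let $O_a=\exp(a-a^T)$. This matrix is orthogonal, so left multiplication by it preserves $\mathcal N$. Given $V\in\mathcal N$, let $U_n(a)$ be the trajectory started at $O_aV$. Define

$$I+K_0(a)=O_a,\qquad I+K_{n+1}(a)=g_n(U_n(a))\,(I+K_n(a))\,g_n(U_n(0))^{-1}.\tag{11}$$

Then $K_n(0)=0$, and $I+K_n(a)$ carries the column space of $U_n(0)$ onto that of $U_n(a)$. Finally, put

$$\mathcal A_V=\{a\in\mathfrak n:|a|<\rho,\ |K_n(a)|<\tfrac12\text{ for }0\le n\le N\},\qquad\psi_V(a)=\pi K_N(a),$$

and let $\chi=\det(\mathsf D|_{\mathfrak n})^N$. The number $\chi$ does not depend on $V$.

LEMMA 3. *For $V\in\mathcal N$ and $a,a'\in\mathcal A_V$, the map $\psi=\psi_V$ has the following properties.*

1. *$|K_n(a)-K_n(a')|\le3|\psi(a)-\psi(a')|$ for $n\le N$, and $|a-a'|\le2e^{-\gamma T_1}|\psi(a)-\psi(a')|$.*
2. *$\chi/2\le|\det D\psi(a)|\le2\chi$.*
3. *$\psi(\mathcal A_V)$ contains $\{z\in\mathfrak n:|z|<\rho\}$.*
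4. *$|K_N(a)-\psi(a)|\le\theta$.*

*Proof.* Let $\Delta$ denote the difference between the values at $a$ and at $a'\ne a$. By Lemma 1, all the trajectories have $\|E_n\|\le\varepsilon$. We begin with four estimates.

If $X$ is an orthonormal basis of the column space of $U_n(0)$, then $\Pi_n(a)=Y(Y^TY)^{-1}Y^T$ with $Y=(I+K_n(a))X$. The singular values of $Y$ lie in $[1/2,3/2]$, so

$$|\Delta\Pi_n|\le C|\Delta K_n|.\tag{12}$$

Next, expanding $U_{n+1}^TU_{n+1}$ gives

$$E_{n+1}=E_n-2h(H_nE_n+E_nH_n)-h(U_n^Te_n+e_n^TU_n)-h^2f_n^Tf_n,\tag{13}$$

where $e_n$ and $f_n$ are evaluated at $U_n$. Since $0\preceq H_n\preceq2I$, the map $Z\mapsto Z-2h(H_nZ+ZH_n)$ does not increase the Frobenius norm. Hence

$$|\Delta E_{n+1}|\le|\Delta E_n|+Ch\varepsilon|\Delta U_n|.\tag{14}$$

In the last form of (4), the matrix $[\Sigma,\Pi]$ is skew-symmetric, so $\|I+h[\Sigma,\Pi]\|\le1+Ch^2$. Also $|\Delta F_n|\le C(|\Delta E_n|+\varepsilon|\Delta U_n|)$. Together with (12), this gives

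$$|\Delta U_{n+1}|\le(1+Ch\varepsilon)|\Delta U_n|+Ch(|\Delta K_n|+|\Delta E_n|).\tag{15}$$

The formula for $B_n$ gives $|\Delta B_n|\le C(|\Delta E_n|+\varepsilon|\Delta U_n|)$. By (10) and (11),

$$|\Delta K_{n+1}-\mathsf D\Delta K_n|\le Ch(\varepsilon|\Delta K_n|+|\Delta E_n|+\varepsilon|\Delta U_n|).\tag{16}$$

Write $\bar K_n=\max_{j\le n}|\Delta K_j|$ and $\bar U_n=\max_{j\le n}|\Delta U_j|$. Initially $\Delta E_0=0$ and $|\Delta U_0|\le2|\Delta K_0|$. Summing (14) gives $|\Delta E_n|\le C\varepsilon T_1\bar U_n$. Summing (15) then gives

$$\bar U_n\le CT_1\bar K_n+C\varepsilon T_1^2\bar U_n.$$

As $\varepsilon T_1^2\le\Lambda^{-16}$, we obtain $\bar U_n\le CT_1\bar K_n$. Substitution in (16) yields

$$|\Delta K_{n+1}-\mathsf D\Delta K_n|\le\beta h\bar K_n,\qquad\beta=\Lambda^{-15}.\tag{17}$$

Split $\Delta K_n=\zeta_n+w_n$ with $\zeta_n\in\mathfrak n$ and $w_n\in\mathfrak n^\perp$. Since $\Delta K_0=\Delta a-\Delta a^T+O(\rho|\Delta a|)$, we have $\zeta_0=\Delta a+O(\rho|\Delta a|)$ and $|w_0|\le\frac32|\zeta_0|$. Suppose that up to step $n$ the norms $|\zeta_j|$ are nondecreasing and $|w_j|\le2|\zeta_j|$. Then $\bar K_n\le3|\zeta_n|$, and (17) gives

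$$|\zeta_{n+1}|\ge(e^{h\gamma}-3\beta h)|\zeta_n|\ge|\zeta_n|,\qquad\frac{|w_{n+1}|}{|\zeta_{n+1}|}\le\frac{|w_n|}{|\zeta_n|}+9\beta h.$$

Because $\beta T_1\le\Lambda^{-13}$, the induction continues to step $N$. It also gives

$$|\zeta_n|\le\tfrac32e^{-\gamma h(N-n)}|\zeta_N|.\tag{18}$$

This proves part 1.

For part 2, let $a'\to a$ along each direction. The derivatives $Z_n=D(\pi K_n)(a)$ are invertible, and (17) shows that $Z_{n+1}=\mathsf D(I+R_n)Z_n$ with $\|R_n\|\le3\beta h$. Moreover $Z_0=I+O(\rho)$. Thus $|\det Z_N|/\chi=\exp O(m\rho+m\beta T_1)$, which lies in $[1/2,2]$.

For part 3, note that $\psi$ is an open map by part 2. By part 1 with $a'=0$, the points of $\{a\in\mathcal A_V:|\psi(a)|\le\rho\}$ satisfy $|a|\le\rho/2$ and $|K_n(a)|\le3\rho$. This set is therefore compact. So the image of $\psi$ meets the open ball of radius $\rho$ in a nonempty, relatively open and relatively closed set, which must be the whole ball.

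For part 4, take $a'=0$. Then $w_0=-a^T+O(|a|^2)$, $|a|\le e^{-\gamma T_1}$ and $|\mathsf D^Na^T|\le|a|$. Iterating (17) on $\mathfrak n^\perp$ and using (18) gives

$$|w_N|\le|a|+Ce^{\gamma T_1}|a|^2+C\beta T_1|\zeta_N|=O(r+\Lambda^{-13})\le\theta.$$

Q.E.D.

Thus tiny rotations of $V$ produce, at step $N$, an almost uniform family of kicks $I+z$. We next show that such a kick usually creates a useful overlap. For $i\le k$ and a matrix $Y$ with $d$ rows, let $Y^{(i)}$ consist of the rows $l$ with $\lambda_l>\lambda_i-\gamma$.

LEMMA 4. *Assume $m\ge1$. Let $X$ be a $d\times k$ matrix with orthonormal columns. Let $z$ be uniform in a ball of $\mathfrak n$ centered at zero, with radius in $[\rho,2\rho]$, and put $Y=(I+z)X$. Then*

$$\mathbb P\big(\sigma_i(Y^{(i)})\le3\theta\text{ for some }i\le k\big)=O(d^4\theta/\rho).$$

*Proof.* Fix $i$. Use subscripts 1, 2, 3 for the first $i$ rows, the remaining rows of $Y^{(i)}$, and all other rows. If the third group is empty, then $\sigma_i(Y^{(i)})\ge1-2\rho$. Otherwise, every entry of the block $Z=z_{13}$ is a coordinate of $\mathfrak n$. Freeze the other coordinates. Then $Y_2$ is fixed, and $Y_1=Y_1^0+ZX_3$ with $Y_1^0$ fixed. Both $\|Y_1^0-X_1\|$ and $\|Y_2-X_2\|$ are at most $2\rho$.

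Let $\ell$ be the number of singular values of $Y_2$ that are at least $1/4$. The event is impossible if $\ell\ge i$, so assume $q=i-\ell\ge1$. Choose a $k\times q$ matrix $R$ with orthonormal columns perpendicular to the corresponding $\ell$ right singular vectors. Then $\|Y_2R\|\le1/4$. Choose an $i\times q$ matrix $S$ with orthonormal columns whose range contains that of $Y_1^0R$. Both choices depend only on the frozen coordinates.

Compress $Y^{(i)}$ to the $\ell$ singular directions together with $S$ and $R$. The result is the $i\times i$ matrix

$$\begin{pmatrix}D_0&0\\ D_1&\Xi\end{pmatrix},\qquad\Xi=S^TY_1^0R+(S^TZ)X_3R,$$

where $\|D_0^{-1}\|\le4$ and $\|D_1\|,\|\Xi\|\le2$. When $\Xi$ is invertible, the inverse of this matrix has norm at most $17/\sigma_q(\Xi)$. The event therefore implies $\sigma_q(\Xi)\le51\theta$.

For each $j\le q$, choose a unit vector $v_j$ annihilated by all rows of $\Xi$ other than row $j$, and depending only on those rows. A left singular vector for $\sigma_q(\Xi)$ has an entry of size at least $q^{-1/2}$. If it is entry $j$, then $|\Xi v_j|\le s:=51\sqrt k\,\theta$. This inequality implies

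$$|X_1Rv_j|\le s+4\rho,\qquad|X_2Rv_j|\le\tfrac14+2\rho,$$

and hence $|X_3Rv_j|\ge1/2$. So, when all other orthogonal coordinates are fixed, it confines row $j$ of $S^TZ$ to a slab of width at most $4s$.

The part of a ball inside a slab has volume at most the width times the volume of a central section. By Fubini's theorem, the set in question has volume at most $4s$ times that of an $(m-1)$-dimensional ball of the original radius. Its probability is thus $O(s\sqrt m/\rho)$. Summing over $j$ and $i$ proves the lemma. Q.E.D.

Call $V\in\mathcal N$ **bad** if, $N$ steps after starting at $V$, an orthonormal basis $X$ of the column space has $\sigma_i(X^{(i)})\le\theta$ for some $i\le k$. The rule never applies a kick, but double counting transfers Lemma 4 to it.

LEMMA 5. *The set $\mathcal B$ of bad points of $\Psi(\mathcal G)$ satisfies $\int_{\mathcal B}\mu\le\delta/2$.*

*Proof.* If $m=0$, then $X^{(i)}=X$ and no point is bad. Assume $m\ge1$, and let $\omega$ be the volume of the ball of radius $\rho$ in $\mathfrak n$. Consider

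$$\mathcal R=\{(V,a):V\in\mathcal B,\ a\in\mathcal A_V,\ |\psi_V(a)|<\rho\}.$$

By Lemma 3, the slice over each $V\in\mathcal B$ has volume at least $\omega/(2\chi)$.

The involution $(V,a)\mapsto(V',a')=(O_aV,-a)$ preserves Lebesgue measure. On $\mathcal R$ we have $|V'-V|\le3|a|\le r$, so $\mu(V)\le2\mu(V')$ by Lemma 2.

The involution exchanges the two trajectories in (11), and so replaces $I+K_n$ by its inverse. Since $|K_n|\le3\rho$, the new matrices satisfy $|K_n'+K_n|\le10\rho^2$. Consequently

$$V'\in\mathcal N,\qquad a'\in\mathcal A_{V'},\qquad|\psi_{V'}(a')|<\rho+10\rho^2,\qquad O_{a'}V'\text{ is bad}.\tag{19}$$

Fix $V'$, and let $X$ be an orthonormal basis of its column space after $N$ steps. If (19) holds, then $Y=(I+K_N')X$ satisfies $\sigma_i(Y^{(i)})\le2\theta$ for some $i$. By part 4 of Lemma 3, $z=\psi_{V'}(a')$ lies in the exceptional set of Lemma 4. The ball of radius $\rho+10\rho^2$ has volume $(1+10\rho)^m\omega\le2\omega$. Since $\psi_{V'}$ is injective with Jacobian at least $\chi/2$, the $a'$ satisfying (19) occupy volume $O(d^4\theta/\rho)\,\omega/\chi$. Therefore

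$$\frac{\omega}{2\chi}\int_{\mathcal B}\mu\ \le\ \iint_{\mathcal R}\mu(V)\,da\,dV\ \le\ C\,\frac{d^4\theta}{\rho}\,\frac{\omega}{\chi}\int\mu(V')\,dV'.$$

The factor $\omega/\chi$ cancels, and $d^4\theta/\rho=(d/\Lambda)^4\le\delta/C_0$. Q.E.D.

## 3. GLOBAL CONVERGENCE IN FINITE TIME

### 3.1. The Main Results: Principal Subspaces With and Without an Eigengap

We return to the original numbering of steps. We first show that the overlap supplied by Lemma 5 grows and is never lost (Theorem 1). We then obtain an exponential rate when there is a gap (Theorem 2). Let $Q_c$ be the spectral projector of $\Sigma$ for the eigenvalues at most $c$.

THEOREM 1. *There is an absolute constant $C_1$ with the following property. In the setting of Section 2.1, let $T=C_1\kappa\gamma^{-1}\log\Lambda$. For any $\xi$-scheme, with probability at least $1-\delta$, the following hold for all $n$ with $nh\ge T$.*

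*(a) $\|U_n^TU_n-I\|\le\Lambda^{-20}$.*

*(b) For each $i\le k$, the column space of $U_n$ contains an $i$-dimensional subspace on which $|Q_{\lambda_i-3\gamma}v|\le|v|/\Lambda$.*

*(c) For each $i\le k$, the $i$-th largest eigenvalue of the output covariance $U_n^T\Sigma U_n$ is at least $\lambda_i-4\gamma$. Moreover, $J(U_n)-J_{\min}\le2k\gamma$.*

*Proof.* By (5) and Lemma 5, with probability at least $1-\delta$ we have $U_0\in\mathcal G$ and $U_{n_0}$ is not bad. We work on this event. Lemma 1 gives (a).

For (b), follow a vector under $v_{n+1}=g_n(U_n)v_n$. Given $c'\le c$, put

$$\tau_n=\frac{|Q_{c'}v_n|}{|(I-Q_c)v_n|},\qquad R_n=\frac{|v_n|}{|(I-Q_c)v_n|}.$$

Suppose that every eigenvalue above $c$ exceeds every eigenvalue at most $c'$ by at least $s\ge0$. Write $b_n=\|E_n\|+\xi\le2\varepsilon$. While $R_n\le2\Lambda^7$, eqn (10) and $\tau_n\le R_n$ give

$$\tau_{n+1}\le\frac{e^{-hs}\tau_n+Chb_nR_n}{1-Chb_nR_n}\le e^{-hs}\tau_n+C'hb_nR_n^2.\tag{20}$$

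Fix $i$. At step $n_0+N$, the column space contains an $i$-dimensional subspace on which $|(I-Q_{\lambda_i-\gamma})v|\ge\theta|v|$. Its images under the $g_n$ have dimension $i$ and remain in the column spaces. Follow any nonzero vector of this subspace for the time $T_2=h\lceil10L/(\gamma h)\rceil\le\Lambda^2$. We use (20) three times.

First take $c=c'=\lambda_i-\gamma$ and $s=0$. Initially $\tau\le\Lambda^7$, and $R_n\le1+\tau_n$. By induction, the total increase of $\tau_n$ is $O(\varepsilon\Lambda^{14}T_2)<1$. So $R_n\le2\Lambda^7$ throughout this period.

Second, keep $c$ and take $c'=\lambda_i-2\gamma$ and $s=\gamma$. At the end of the period,

$$\tau\le e^{-\gamma T_2}\Lambda^7+C\Lambda^{-6}/\gamma\le\Lambda^{-2}.$$

In particular, $|Q_{\lambda_i-2\gamma}v|\le\Lambda^{-2}|v|$ at that time.

Third, $[\lambda_i-3\gamma,\lambda_i-2\gamma]$ contains at most $d-1$ eigenvalues. It therefore contains an interval $(c,c+\gamma/d)$ free of them. Take this $c$, with $c'=c$ and $s=\gamma/d\ge1/\Lambda$. The corresponding ratio is at most $2\Lambda^{-2}$ at the end of the period. Whenever $\tau_n\le1/\Lambda$, we have $R_n\le2$, and (20) gives $\tau_{n+1}\le1/\Lambda$. So this bound holds forever. Since $n_0h+T_1+T_2=O(\kappa L/\gamma)$, part (b) follows.

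For (c), let $X$ be an orthonormal basis of the column space. By (b) and the min-max principle, the $i$-th eigenvalue of $X^T\Sigma X$ is at least $\lambda_i-3\gamma-\Lambda^{-2}$. By (a), that of $U_n^T\Sigma U_n$ is smaller by at most $\varepsilon$. Finally, $(I-UU^T)^2=I-\Pi+F^2$, so

$$2(J-J_{\min})=\sum_{i\le k}\lambda_i-\operatorname{tr}(X^T\Sigma X)+\operatorname{tr}(F^2\Sigma)\le k(3\gamma+\Lambda^{-2}+\varepsilon^2)\le4k\gamma.$$

Q.E.D.

THEOREM 2. *Assume in addition that $\Gamma=\lambda_k-\lambda_{k+1}>0$, and take $\gamma=\Gamma/3$. Let $\Pi_*$ project onto the first $k$ eigenvectors. On the event of Theorem 1, for all $n$ with $nh\ge T$,*

$$\|U_nU_n^T-\Pi_*\|\le e^{-\Gamma(nh-T)}+\Lambda^2\xi.\tag{21}$$

*Proof.* Measure the time $t$ from the first step with $nh\ge T$. Part (b) with $i=k$ says that $|(I-\Pi_*)v|\le|v|/\Lambda$ on the whole column space. With (a), this gives $H_n\succeq\frac34\lambda_kI\succeq\frac34\Gamma I$. Eqn (13) can be written as

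$$E_{n+1}=(I-2hH_n)E_n(I-2hH_n)+O(h\xi),$$

and hence $\|E_n\|\le\varepsilon e^{-3\Gamma t}+C\xi/\Gamma$.

Apply (20) with $c=c'=\lambda_{k+1}$, $s=\Gamma$ and $R_n\le2$. For every nonzero vector of the column space, summation gives

$$\tau_n\le e^{-\Gamma t}(2/\Lambda+C\varepsilon/\Gamma)+C\xi/\Gamma^2.$$

The projectors $\Pi_n$ and $\Pi_*$ have equal rank, so $\|\Pi_n-\Pi_*\|$ is at most the largest $\tau_n$. Adding $\|F_n\|=\|E_n\|$ bounds the left side of (21) by $\frac12e^{-\Gamma t}+\Lambda^2\xi$. Since $t\ge nh-T-h$, eqn (21) follows. Q.E.D.

The assumptions of Theorem 2 on $\Sigma$ are exactly those of Xu's Theorem 3. The matrices with $UU^T=\Pi_*$ are exactly his global minima.

### 3.2. Consequences: The Averaged, Batch and On-Line Rules

It remains to fit the rules (1) into the form (3). For the on-line rule, one step of the scheme will be a block of $b$ presentations.

THEOREM 3. *Keep the assumptions of Section 2.1 on $\Sigma$ and $U_0$. The conclusions of Theorem 1, and those of Theorem 2 under its gap assumption, hold in the following cases.*

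1. *The batch rule with $0<h\le\Lambda^{-40}$, taking $\xi=h$.*
2. *The averaged equation, with $t$ in place of $nh$ and $\xi=0$.*

*For the on-line rule, fix $0<\xi\le\Lambda^{-40}$ and put $\nu=\xi\Lambda^{-9}$. Assume that the input sequence is independent of $U_0$ and that $|x_j|^2\le M$, where $M\ge1$. Let $U_n$ be the weights after $nb$ presentations, and put $h=b\eta$.*

3. *Any inputs for which the average of $x_jx_j^T$ over each successive block of length $b$ is within $\nu$ of $\Sigma$ in operator norm, provided $0<\eta\le\nu/(bM^2)$.*
4. *Independent, identically distributed inputs with second moment $\Sigma$. Here fix $T'\ge T$, let $0<\eta\le\delta\nu^4/(8T'M^6)$, and put $b=\lfloor\nu/(\eta M^2)\rfloor$. In this case the conclusions are asserted at $n=\lceil T'/h\rceil$, with probability at least $1-2\delta$.*

*Proof.* Case 1 has $f_n=f$.

For case 2, apply case 1 along a sequence $h\to0$. The time $T$ does not depend on $h$. With probability at least $1-\delta$, the conclusions hold for infinitely many members of the sequence. Euler's method converges to the averaged solution at every finite time, and the conclusions pass to the limit. For (b), this uses compactness of the set of $i$-dimensional subspaces.

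For case 3, condition on the inputs. The map $f(U;S)$ is cubic in $U$ and linear in $S$. On $\|U\|\le3\Lambda$, it and its first three derivatives are bounded by $\Lambda^4\|S\|$. Number the inputs of a block from $0$ to $b-1$, and let $\Phi_j$ be the composition of its first $j$ updates. We have $hM\Lambda^4\le\nu\Lambda^4\le\Lambda^{-45}$. Induction with the chain rule then shows that $\Phi_j-\mathrm{id}$ and its first two derivatives are $O(j\eta M\Lambda^4)$ on $\|U\|\le2\Lambda$. The whole block has the form (3), with

$$f_n(U)=\frac1b\sum_{j<b}f(\Phi_j(U);x_jx_j^T).$$

Replacing every $\Phi_j$ by the identity changes this map and its first two derivatives by $O(hM^2\Lambda^8)$. Replacing the block average by $\Sigma$ then changes them by at most $\nu\Lambda^4$. As $hM^2\le\nu$, the total is at most $\xi$, and we have a $\xi$-scheme.

In case 4, $b\ge\nu/(2\eta M^2)$, so at most $4T'M^2/\nu$ blocks are used. The mean squared Frobenius error of a block average is at most $M^2/b$. By Chebyshev's inequality, the probability that some block violates the condition of case 3 is at most $8\eta T'M^6/\nu^4\le\delta$. On the complementary event, put $f_n=f$ for all later blocks and argue as in case 3. Q.E.D.

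In case 4, take the largest permitted $\eta$. At most $2T'/\eta$ patterns are then presented. With $\xi=\Lambda^{-40}$ and $T'=T$, the gap-free conclusions need a number of presentations polynomial in $\Lambda$ and $M$. Under a gap, the choices $\xi=\varepsilon_*\Lambda^{-40}$ and $T'=T+\Gamma^{-1}\log(2/\varepsilon_*)$ give $\|UU^T-\Pi_*\|\le\varepsilon_*$ for any $\varepsilon_*\in(0,1)$. The count is then polynomial in $1/\varepsilon_*$ as well.

Case 3 includes a training set of $b$ patterns with nonsingular empirical second moment $\Sigma$, each pattern being presented once per epoch. Every block average then equals $\Sigma$. The order may be cyclic, reshuffled, or otherwise chosen independently of $U_0$. Random sampling is thus unnecessary for leaving the plateaux.

### 3.3. Lower Bounds on the Learning Time

Two-level spectra show why the dimension and the condition number must appear in $T$.

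THEOREM 4. *Let $\lambda_1=\dots=\lambda_k=1$ and $\lambda_{k+1}=\dots=\lambda_d=1/\kappa<1$. Let $U(t)$ solve the averaged equation, with top $k$ rows $A(t)$ and remaining rows $B(t)$.*

1. *If $A(0)$ and $B(0)$ have rank $k$, the tangent of the largest angle between the column space and the principal subspace is at least $e^{-2\Gamma t}\sigma_k(B(0))/\|A(0)\|$.*
2. *If $\frac72I\preceq G(0)\preceq\frac92I$ and $\|A(0)\|^2\le1/20$, then $\|U(t)U(t)^T-\Pi_*\|\ge2$ for $0\le t\le\kappa/150$.*

*Proof.* The two blocks obey

$$\dot A=A(2I-G-H),\qquad\dot B=B\big((2I-G)/\kappa-H\big).$$

Their ranks are constant, and

$$\frac{d}{dt}\log\frac{\det B^TB}{\det A^TA}=-2\Gamma\operatorname{tr}(2I-G)\ge-4k\Gamma.$$

The ratio of determinants is the product of the squared tangents of the $k$ principal angles. Taking the $2k$-th root proves part 1.

For part 2, eqn (7) gives $G(t)\preceq\frac92I$. As long as $G\succeq3I$, the equation for $A$ gives $\|A\|^2\le e^{-2t}/20$, and so $\|H\|\le e^{-2t}/20+9/(2\kappa)$. By (7), for $t\le\kappa/150$ each $\log(p-1)$ decreases by at most

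$$\tfrac1{10}+18t/\kappa\le0.22<\log\tfrac54.$$

Thus no eigenvalue of $G$ falls from $7/2$ to $3$ in this time, and $\|UU^T\|\ge3$. Q.E.D.

We close with three remarks.

1. Fix $k$ and let $d\to\infty$. For Gaussian initial weights, $B(0)^TB(0)\to\alpha^2I$ in probability and $\sqrt d\,\|A(0)\|$ is bounded in probability. Part 1 then forces a time of order $\Gamma^{-1}\log d$. With $\alpha=2$, part 2 forces a time of order $\kappa$, even when $\Gamma\ge1/2$. We do not show that the product $\kappa/\Gamma$ is necessary.
2. In the averaged and batch rules one may replace $\Sigma$ by $(\Sigma+I)/2$. This keeps the eigenvectors, halves the gaps and makes $\kappa\le2$. For this modified rule, our bounds are free of the condition number and also apply to singular covariances.
3. The powers of $\Lambda$ in the learning rates are large and have not been optimized. The resulting sample bound is much weaker than the known bounds for the orthonormalized Oja algorithm.

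## 4. CONCLUSIONS

For linear units, a nonsingular covariance and Gaussian initial weights of any scale, we have strengthened Xu's description of the LMSER landscape to a global convergence theorem with a time bound. The learning time is logarithmic in the dimension, and no eigengap is needed for nearly optimal reconstruction. With a gap $\Gamma$, the distance to the principal projector decays at rate $\Gamma$, down to a floor that is zero for the averaged equation. With inverse-polynomial learning rates, the same analysis covers the batch rule and the on-line rule for bounded inputs with accurate block averages. Whether comparable bounds hold at constant learning rates is not settled here.

## REFERENCES

Allen-Zhu, Z., & Li, Y. (2017). First efficient convergence for streaming k-PCA: A global, gap-free, and near-optimal rate. *Proceedings of FOCS*. arXiv:1607.07837.

Baldi, P., & Hornik, K. (1989). Neural networks and principal component analysis: Learning from examples without local minima. *Neural Networks*, **2**, 53–58.

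Bowen, R., & Ruelle, D. (1975). The ergodic theory of Axiom A flows. *Inventiones Mathematicae*, **29**, 181–202.

Chen, H., Chen, X., Elmasri, M., & Sun, Q. (2023). Gradient descent in matrix factorization: Understanding large initialization. arXiv:2305.19206.

Chen, T., Hua, Y., & Yan, W.-Y. (1998). Global convergence of Oja's subspace algorithm for principal component extraction. *IEEE Transactions on Neural Networks*, **9**, 58–67.

Chou, C.-N., & Wang, M. B. (2020). ODE-inspired analysis for the biological version of Oja's rule in solving streaming PCA. *Proceedings of COLT*.

Du, S. S., Jin, C., Lee, J. D., Jordan, M. I., Póczos, B., & Singh, A. (2017). Gradient descent can take exponential time to escape saddle points. arXiv:1705.10412.

Gao, W., Li, Y., & Lu, B. (2021). Global convergence of triangularized orthogonalization-free method. arXiv:2110.06212.

Golikov, E., Gusev, Y., & Yarotsky, D. (2026). A prism hierarchy of learning regimes in large linear autoencoders. arXiv:2606.05335.

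Jin, C., Ge, R., Netrapalli, P., Kakade, S. M., & Jordan, M. I. (2017). How to escape saddle points efficiently. arXiv:1703.00887.

Lee, J. D., Panageas, I., Piliouras, G., Simchowitz, M., Jordan, M. I., & Recht, B. (2017). First-order methods almost always avoid saddle points. arXiv:1710.07406.

Levinson, N. (1948). The asymptotic nature of solutions of linear systems of differential equations. *Duke Mathematical Journal*, **15**, 111–126.

Lu, J., & Thicke, K. (2017). Orbital minimization method with ℓ¹ regularization. *Journal of Computational Physics*, **336**, 87–103.

Lv, J. C., Yi, Z., & Tan, K. K. (2006). Convergence analysis of Xu's LMSER learning algorithm via deterministic discrete time system method. *Neurocomputing*, **70**, 362–372.

Oja, E. (1989). Neural networks, principal components, and subspaces. *International Journal of Neural Systems*, **1**, 61–68.

Rudelson, M., & Vershynin, R. (2008). The Littlewood–Offord problem and invertibility of random matrices. *Advances in Mathematics*, **218**, 600–633.

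Xu, L. (1993). Least mean square error reconstruction principle for self-organizing neural-nets. *Neural Networks*, **6**, 627–648.

Yan, W.-Y., Helmke, U., & Moore, J. B. (1994). Global analysis of Oja's flow for neural networks. *IEEE Transactions on Neural Networks*, **5**, 674–683.

Yang, B. (1995). Projection approximation subspace tracking. *IEEE Transactions on Signal Processing*, **43**, 95–107.
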